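\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mB}{\mathcal B}
\newcommand{\bx}{\mathbf x}
\newcommand{\bs}{\mathbf s}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\lmo}{\mathrm{LMO}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\co}{\mathbf{co}}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Implicit Frank-Wolfe Can Keep the Flow Rate,\\
But Gauss Methods Do Not Accelerate:\\ A Worst-Case Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

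\begin{document}
\maketitle

\begin{abstract}
The Frank-Wolfe flow with mixing coefficient $c/(c+t)$ converges at rate $O(t^{-c})$, and Chen, Lee and Sun argued that explicit Runge-Kutta discretizations lose this rate. Implicit discretizations escape both their argument and the oracle lower bounds, and implicit Euler is known to keep the rate. We ask which others do. Take an irreducible $q$-stage tableau with nonnegative weights and nodes in $[0,1]$ that is well defined for the steps $c/(c+k)$, $c>1$. We prove that its worst-case error, over smooth convex problems of all dimensions and all solutions of the stage equations, is either $O(k^{-c})$ or $\Theta(1/k)$, and that $q+1$ linear programs decide which. The two-stage Lobatto IIIC method is fast. The Gauss methods, Radau IIA with $q\ge2$, and Lobatto IIIC with $q\ge3$ are slow, whichever solution of the stage equations is selected. Among tableaux with positive weights and nodes in $[0,1]$, the highest classical order of a fast method is exactly four. All rates count steps with exactly solved stages, not oracle calls.
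\end{abstract}

\section{Introduction}

The method of \citet{frank1956algorithm} minimizes a differentiable convex function $f:\R^n\to\R$ over a compact convex set $\mD$. Its only access to $\mD$ is the \emph{linear minimization oracle}
\[
\lmo(\bx):=\argmin_{\bs\in\mD}\ \nabla f(\bx)^T\bs,
\]
and it iterates
\[
\bx^{(k+1)}=\bx^{(k)}+\gamma_k(\bs^{(k)}-\bx^{(k)}),\qquad \bs^{(k)}\in\lmo(\bx^{(k)}).
\tag{FW}
\]
For smooth $f$ and $\gamma_k=c/(c+k)$ with $c>1$, the error is $O(1/k)$. The corresponding flow
\[
\dot x(t)=\gamma(t)\,(s(t)-x(t)),\qquad s(t)\in\lmo(x(t)),\qquad \gamma(t)=\frac{c}{c+t},
\tag{FWFlow}
\]
has error $O(t^{-c})$ \citep{jacimovic,cls}. This paper studies which discretizations keep the exponent $c$.

\paragraph{Explicit methods.}
\citet{cls} proposed closing the gap with Runge-Kutta (RK) schemes, and concluded against their own proposal; see also \citet{chensun}. Their lower bound concerns the iterates of explicit methods on a scalar problem, under a non-cancellation condition on the weights. In high dimension, explicit methods are also covered by the simplex bound of \citet{jaggi} and \citet{lan}, which gives error $\Omega(1/N)$ after $N$ oracle calls. Recent lower bounds on curved sets likewise concern explicit updates or count oracle calls \citep{halbey,grimmer}.

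\paragraph{Implicit methods.}
These arguments do not apply to implicit schemes, where a single stage can land on a tie and use a mixture of arbitrarily many vertices. In fact, an implicit Euler step minimizes $f$ over $(\bx+\gamma\mD)/(1+\gamma)$. This is the exact contracting-point step of \citet{doikov}, and by their Lemma~1 it divides the error by at least $1+\gamma$. So one RK method, of order one, keeps the flow rate. We know of no earlier lower bound for implicit RK discretizations of (FWFlow).

\paragraph{Monotone discretizations.}
Numerical analysis gives conflicting hints about higher order. Unconditional positivity, or unconditional contractivity in arbitrary norms, limits a method to order one \citep{bolley,spijker}. Gradient flows, on the other hand, admit unconditionally energy-stable schemes of orders two and three \citep{zaitzeff}; see \citet{hairerlubich} and \citet{sanzserna} for related questions. For (FWFlow) we reach three conclusions. They concern tableaux with nonnegative weights and nodes in $[0,1]$, steps $c/(c+k)$ with $c>1$, and the worst case over smooth convex problems of all dimensions and all exact solutions of the stage equations.

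\begin{itemize}
\item (Positive result.) If the tableau satisfies a linear condition, which we call having a \emph{certificate}, then each step contracts the error at least as much as it would for a linear objective. The rate is then $O(k^{-c})$. The second-order Lobatto IIIC method is an example.

\item (Negative result.) An irreducible tableau without a certificate has worst-case error $\Theta(1/k)$, like (FW). No intermediate rate occurs (Theorem~\ref{thm:dichotomy}). For the Gauss methods, Radau IIA with at least two stages, and Lobatto IIIC with at least three, the lower bound holds for every solution of the stage equations.

\item (Order barrier.) With positive weights, every method of classical order five or more has error $\Theta(1/k)$, while some method of order four has error $O(k^{-c})$. If the RK matrix is entrywise nonnegative, the barrier is at order one.
\end{itemize}

\section{Continuous time Frank-Wolfe}

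Write $f^*=\min_\mD f$ and $h=f-f^*$. Outside $\mD$, the value of $h$ may be negative. Let $\bx,\bx'\in\R^n$, $\bs\in\lmo(\bx)$ and $\bs'\in\mD$. Then
\begin{align}
\nabla f(\bx)^T(\bx'-\bx)&\le h(\bx')-h(\bx),\label{eq:convex}\\
\nabla f(\bx)^T(\bs-\bx)&\le -h(\bx),\label{eq:gap}\\
\nabla f(\bx)^T\big[(\bs-\bx)-(\bs'-\bx')\big]&\le h(\bx')-h(\bx).\label{eq:compare}
\end{align}
The first inequality is convexity. The other two follow from it and from the optimality of $\bs$, compared with a minimizer of $f$ over $\mD$ in \eqref{eq:gap} and with $\bs'$ in \eqref{eq:compare}.

Along (FWFlow), inequality \eqref{eq:gap} gives $\dot h\le-\gamma(t)h$, which integrates to the rate $O(t^{-c})$. Inequality \eqref{eq:compare} plays no role in that argument. It allows a stage to \emph{subtract} the direction found by another stage, and this is what makes orders above one possible.

The time change $d\tau=\gamma(t)\,dt$ turns (FWFlow) into the autonomous inclusion $\dot x\in\lmo(x)-x$. The method (FW) is its explicit Euler discretization with step $\gamma_k$, and we apply other RK methods in the same way.

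\section{Implicit Runge-Kutta methods}

\subsection{The family}

A $q$-stage tableau consists of a matrix $A\in\R^{q\times q}$ and weights $\beta\in\R^q$. Its nodes are $\omega=A\one$. One step of size $\gamma$ from $\bx$ is
\begin{equation}
\bar\bx_i=\bx+\gamma\sum_{j=1}^qA_{ij}(\bar\bs_j-\bar\bx_j),\qquad
\bar\bs_i\in\lmo(\bar\bx_i),\qquad
\bx^+=\bx+\gamma\sum_{j=1}^q\beta_j(\bar\bs_j-\bar\bx_j).
\label{eq:rk}
\end{equation}
We assume no triangular structure. We call the tableau \emph{admissible} if
\[
\beta\ge0,\qquad \one^T\beta=1,\qquad \omega\in[0,1]^q.
\]
Let $a_i\in\R^q$ be the $i$th row of $A$. We call the tableau \emph{irreducible} if there is no set of stages $J$ of either of the following kinds.
\begin{itemize}
\item[(R1)] $J\neq\emptyset$, and $\beta_j=A_{ij}=0$ for all $j\in J$ and $i\notin J$. Such stages can be deleted.
\item[(R2)] $|J|\ge2$, and the rows $a_i$, $i\in J$, have equal sums and agree in all columns outside $J$. Such stages can be merged.
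\end{itemize}
These are instances of the usual notions of reducibility \citep[Section IV.12]{hw}. A tableau with positive weights and distinct nodes is irreducible.

Unless stated otherwise, $\gamma_k=c/(c+k)$ with $c>1$. We always assume that the method is \emph{well defined}, meaning that every $I+\gamma_kA$ is invertible. Eliminating the $\bar\bx_j$ from \eqref{eq:rk} then gives
\begin{equation}
\bar\bx_i=y_i(\gamma)\,\bx+\gamma\sum_jB_{ij}(\gamma)\,\bar\bs_j,\qquad
\bx^+=r(\gamma)\,\bx+\gamma\sum_jw_j(\gamma)\,\bar\bs_j,
\label{eq:closed}
\end{equation}
where
\[
B=A(I+\gamma A)^{-1},\qquad w^T=\beta^T(I+\gamma A)^{-1},\qquad y=(I+\gamma A)^{-1}\one,\qquad r=1-\gamma\one^Tw.
\]
Thus $r(\gamma)$ is the stability function evaluated at $-\gamma$. For an admissible tableau, as $\gamma\to0$,
\begin{equation}
B=A+O(\gamma),\qquad w=\beta+O(\gamma),\qquad y=\one-\gamma\omega+O(\gamma^2),\qquad r=1-\gamma+O(\gamma^2).
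\label{eq:expand}
\end{equation}

\paragraph{Worst-case error.}
Kakutani's theorem, applied on $\mD^q$ to the map $(\bar\bs_j)_j\mapsto\prod_i\lmo(\bar\bx_i)$ given by \eqref{eq:closed}, shows that \eqref{eq:rk} has a solution. It may have several. A \emph{run} is a sequence $\bx^{(0)}\in\mD,\bx^{(1)},\dots$ obtained by choosing one at each step. We call a problem \emph{normalized} if
\[
\nabla f\text{ is $1$-Lipschitz},\qquad \mathrm{diam}(\mD)\le2,\qquad \|\nabla f(\bx^{(0)})\|_2\le1.
\]
Let $\mE_k$ be the supremum of $h(\bx^{(k)})$ over all normalized problems, in all dimensions, and all their runs.

\paragraph{Feasibility.}
By \eqref{eq:closed}, a step maps $\mD$ into $\mD$ if $w\ge0$ and $r\ge0$; \citet{cls} give a criterion of this kind. When $\beta>0$, this holds for all small $\gamma$. Each such step multiplies the distance to $\mD$ by at most $r(\gamma)$, so any infeasibility caused by the first few steps decays as $O(k^{-c})$. The stage points may lie outside $\mD$.

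\subsection{Descent certificates}

For each stage $i$, define the cone
\[
C_i=\{v\in\R^q:\ v_j\le0\text{ for }j\ne i,\ \ \one^Tv\ge0\}.
\]
It is generated by $\be_i$ and the vectors $\be_i-\be_j$, which correspond to \eqref{eq:gap} and \eqref{eq:compare}.

\begin{definition}
A \emph{certificate} for $(A,\beta)$ is a triple $(P,M,\lambda)$ with
\[
A=PA+M,\qquad \beta=A^T\lambda,
\]
such that
\begin{itemize}
\item $P\ge0$ has zero diagonal, $P\one\le\one$, and the spectral radius of $P$ is less than $1$;
\item for each $i$, the $i$th row $M_i$ of $M$ lies in $C_i$;
\item $\lambda\ge0$ and $\one^T\lambda\le1$.
\end{itemize}
\end{definition}

With diagonal $M$, this is a representation by convex combinations and implicit Euler steps, in the spirit of \citet{shuosher}. The next proof takes a nonnegative combination of valid inequalities, as is done in performance estimation \citep{drori} and with the multipliers of \citet{zames}.

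\begin{proposition}[One-step contraction]\label{prop:step}
Suppose $(A,\beta)$ has a certificate, and let $\gamma>0$. Then $I+\gamma A$ is invertible and $r(\gamma)\ge0$. For every differentiable convex $f$ and every $\bx\in\R^n$, each solution of \eqref{eq:rk} satisfies
\[
h(\bx^+)\le r(\gamma)\,h(\bx).
\]
\end{proposition}

\begin{proof}
Let $N=I-P+\gamma M=(I-P)(I+\gamma A)$. We first show that
\begin{equation}
Nv\le0\quad\Longrightarrow\quad v\le0.
\label{eq:maxprinciple}
\end{equation}
Suppose $Nv\le0$ and $v$ has a positive maximum, attained on the set $J$. For $i\in J$ we have $(Mv)_i\ge0$, because $M_i\in C_i$. Hence $v_i\le(Pv)_i$, which forces $\sum_{j\in J}P_{ij}=1$. Then $P$ has a stochastic principal submatrix, contradicting the bound on its spectral radius.

Applying \eqref{eq:maxprinciple} to $\pm v$ shows that $N$, and hence $I+\gamma A$, is invertible. Put $p=\one-P\one\ge0$. Since $Ny=p$, we also get $y\ge0$.

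Now write $F_i=\bar\bs_i-\bar\bx_i$ and $\bar h_i=h(\bar\bx_i)$. The identity $A=PA+M$ turns the stage equations into
\[
p_i(\bar\bx_i-\bx)+\sum_jP_{ij}(\bar\bx_i-\bar\bx_j)
=\gamma(M\one)_iF_i+\gamma\sum_{j\ne i}(-M_{ij})(F_i-F_j).
\]
All coefficients here are nonnegative. Take the inner product with $\nabla f(\bar\bx_i)$. Bound the left side from below by \eqref{eq:convex}, and the right side from above by \eqref{eq:gap} and \eqref{eq:compare}. The result is
\[
\bar h_i-p_ih(\bx)-(P\bar h)_i\le-\gamma(M\bar h)_i.
\]
That is, $N(\bar h-h(\bx)y)\le0$, and so $\bar h\le h(\bx)y$ by \eqref{eq:maxprinciple}.

Finally, $\beta=A^T\lambda$ gives $\bx^+=(1-\one^T\lambda)\bx+\sum_i\lambda_i\bar\bx_i$. By convexity,
\[
h(\bx^+)\le(1-\one^T\lambda+\lambda^Ty)\,h(\bx).
\]
The factor is nonnegative. Since $\one-y=\gamma Ay$, it equals $1-\gamma\beta^Ty=r(\gamma)$.
\end{proof}

\paragraph{A second-order example.}
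The two-stage Lobatto IIIC method has $\beta=(\tfrac12,\tfrac12)$ and
\[
A=\begin{bmatrix}1/2&-1/2\\1/2&1/2\end{bmatrix},\qquad\text{with certificate}\quad
P=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad
M=\begin{bmatrix}1/2&-1/2\\0&1\end{bmatrix},\quad
\lambda=\be_2.
\]
Here $r=(1+\gamma+\gamma^2/2)^{-1}$ and $w=\tfrac r2(1,1+\gamma)$. So for every $\gamma>0$ the iterates stay in $\mD$, and
\[
h(\bx^+)\le\frac{h(\bx)}{1+\gamma+\gamma^2/2}.
\]

\section{RK convergence behavior}

\subsection{Certified methods keep the flow rate}

\begin{proposition}\label{prop:upper}
Every admissible tableau has $\mE_k=O(1/k)$. If it has a certificate, then
\[
\mE_k=2\prod_{l<k}r(\gamma_l)=O(k^{-c}).
\]
\end{proposition}

The proof is in Appendix~\ref{app:positive}. The first statement extends the upper bound of \citet{cls} to implicit methods.

\subsection{Methods with a trap do not accelerate}

\paragraph{The obstruction on a small example.}
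The two-stage Radau IIA method has $A_{11}=5/12$ and $\beta_1=3/4$. Run it on a simplex, and suppose that the first stage selects a vertex that has not been used before. The coordinate of that vertex is about $5\gamma/12$ at the first stage point and about $3\gamma/4$ at the next iterate.

Now add to $f$ a quadratic penalty that starts when this coordinate exceeds $\gamma/2$. The first stage does not see the penalty. The second stage sees it, but can only decline to add more of that vertex. The step therefore creates an error of order $\gamma^2$, which lasts for a number of steps of order $1/\gamma$. If this happens at every step, the errors add up to order $\gamma$.

The next definition states what this argument needs from a general tableau.

\begin{definition}
A \emph{trap} for $(A,\beta)$ is a convex function $W:\R^q\to[0,\infty)$ with Lipschitz gradient and $W(0)=0$, such that
\begin{itemize}
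\item[(T1)] for each $i$, in a neighborhood of $a_i$, we have $\partial_iW\le0$ and $\partial_iW\le\partial_jW$ for all $j$;
\item[(T2)] $W(\beta)>0$, and $\nabla W\ge0$ in a neighborhood of $\beta$.
\end{itemize}
\end{definition}

Condition (T1) says that stage $i$ accepts its own vertex. Condition (T2) says that the step creates an error that no vertex can repair.

\begin{proposition}\label{prop:lower}
An admissible tableau with a trap has $\mE_k=\Omega(1/k)$. This order is attained on the unit simplex of $\R^{qk+2}$. The bound $\mE_k=\Omega(1/k)$ also holds for any predetermined positive steps below a threshold that depends only on the tableau.
\end{proposition}

Every admissible irreducible tableau has either a certificate or a trap. To state this precisely, write $[q]=\{1,\dots,q\}$, and for $S\subseteq[q]$ let
\[
H(S)=\co\big(\{0\}\cup\{a_j:j\in S\}\big),
\]
where $\co$ denotes the convex hull. Consider the conditions
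\begin{equation}
\beta\in H([q]),\qquad a_i\in H([q]\setminus\{i\})+C_i\quad(i=1,\dots,q).
\label{eq:test}
\end{equation}
Each of these is a linear feasibility problem.

\begin{proposition}\label{prop:alternative}
An admissible irreducible tableau has a certificate if \eqref{eq:test} holds, and has a trap otherwise.
\end{proposition}

Both proofs are in Appendix~\ref{app:negative}. Propositions~\ref{prop:upper}, \ref{prop:lower} and \ref{prop:alternative} together give our main result.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $(A,\beta)$ be admissible, irreducible, and well defined for the steps $\gamma_k=c/(c+k)$, $c>1$. If \eqref{eq:test} holds, then $\mE_k=O(k^{-c})$. Otherwise $\mE_k=\Theta(1/k)$.
\end{theorem}

\subsection{For the classical families, every run is slow}

Many tableaux have a trap with a single term. We write $(t)_+=\max\{t,0\}$.

\begin{lemma}\label{lem:wall}
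Suppose $g\ge0$ satisfies $g^T\beta>0$, and $g^T\beta>g^Ta_i$ whenever $g_i>0$. Then $W(z)=(g^Tz-\tau)_+^2$ is a trap for $\tau$ slightly less than $g^T\beta$.
\end{lemma}

\begin{proof}
For such $\tau$, the function $W$ vanishes near $0$ and near each $a_i$ with $g_i>0$, and $W(\beta)>0$. Its gradient is everywhere a nonnegative multiple of $g$. This gives (T2), and it gives (T1) for the indices with $g_i=0$.
\end{proof}

With $g=\be_j$, we get a trap whenever $\beta_j>\max\{A_{jj},0\}$. This covers all admissible explicit methods, with no condition on cancellation. Under mild additional hypotheses, no choice among the solutions of the stage equations avoids this trap.

\begin{proposition}\label{prop:every}
Let the tableau be admissible, with $r(\gamma_l)\ne0$ for all $l$. Suppose that $\beta_j>\max\{A_{jj},0\}$ for some $j$ whose node $\omega_j$ lies in $(0,1)$ and differs from all other nodes. Then there is $\kappa'>0$ such that, for each large $k$, some normalized problem has $h(\bx^{(k)})\ge\kappa'/k$ on \emph{every} run.
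\end{proposition}

The proof is in Appendix~\ref{app:negative}. Appendix~\ref{app:tableaux} verifies the hypotheses for three families.

\begin{corollary}\label{cor:families}
The conclusion of Proposition~\ref{prop:every} holds for the Gauss methods with $q\ge1$, the Radau IIA methods with $q\ge2$, and the Lobatto IIIC methods with $q\ge3$.
\end{corollary}

\section{How high can the order be?}

By \emph{order} we mean the classical order for smooth differential equations, given by Butcher's conditions \citep[Section II.2]{hnw}. We make no claim about how closely a method tracks the discontinuous field in (FWFlow). Powers of vectors and the product $\circ$ are entrywise.

\begin{proposition}\label{prop:barrier}
An admissible tableau, reducible or not, has $\mE_k=\Theta(1/k)$ in each of the following cases:
\begin{itemize}
\item[(a)] its order is at least two and $A\ge0$;
\item[(b)] its order is at least two and $A\omega=\omega^2/2$;
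\item[(c)] its order is at least five and $\beta>0$.
\end{itemize}
\end{proposition}

\begin{proof}
By Propositions~\ref{prop:upper} and \ref{prop:lower}, it suffices to find a vector $g$ for Lemma~\ref{lem:wall}. In all three cases $\beta^T\omega=1/2$.

(a) Let $G(t)=\sum_{j:\,\omega_j\le t}\beta_j$. Then $\int_0^1G=1-\beta^T\omega=\int_0^1t\,dt$. Since $G$ is a step function, $G(t)>t$ for some $t\in(0,1)$. Let $g$ be the indicator vector of $\{j:\omega_j\le t\}$. If $g_i>0$, then $g^Ta_i\le\omega_i\le t<g^T\beta$.

(b) Take $g=\one-\omega$. Then $g^T\beta=1/2$, while $g^Ta_i=\omega_i-\omega_i^2/2<1/2$ whenever $\omega_i<1$.

(c) This reduces to (b) by a classical argument \citep[see][]{kraaijevanger}. Three of the fifth-order conditions give
\[
\beta^T(A\omega-\omega^2/2)^2=\beta^T(A\omega)^2-\beta^T(\omega^2\circ A\omega)+\tfrac14\beta^T\omega^4
=\tfrac1{20}-\tfrac1{10}+\tfrac1{20}=0.
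\]
As $\beta>0$, we conclude that $A\omega=\omega^2/2$.
\end{proof}

Case (b) includes every admissible collocation method with at least two nodes. Implicit Euler shows that (a) is sharp. Case (c) is sharp as well.

\begin{proposition}\label{prop:four}
There is an admissible tableau of order four, with $\beta>0$, that has a certificate with $M\one>0$.
\end{proposition}

The proof, in Appendix~\ref{app:positive}, is a separation argument and does not exhibit the coefficients.

\begin{corollary}\label{cor:four}
Among admissible tableaux with positive weights, the highest order compatible with $\mE_k=o(1/k)$ is four. At order four, the rate $O(k^{-c})$ is attained.
\end{corollary}

\paragraph{Stage-dependent coefficients.}
\citet{cls} use the coefficient $c/(c+k+\omega_i)$ in stage $i$, where we use $\gamma_k$ in all stages. Their step is \eqref{eq:rk} for the tableau $(A\Theta_k,\Theta_k\beta)$, where $\Theta_k$ is diagonal with entries $(c+k)/(c+k+\omega_i)$. Assume that this variant is well defined.

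Since $\Theta_k=I+O(\gamma_k)$, the expansions \eqref{eq:expand} persist. The proofs of the $O(1/k)$ upper bound and of the lower bound from a trap use only \eqref{eq:closed} and \eqref{eq:expand}, so Proposition~\ref{prop:barrier} carries over. In the other direction, $(P,M\Theta_k,\lambda)$ is a certificate for step $k$ whenever $M\Theta_k\one\ge0$. This holds for all $k$ for two-stage Lobatto IIIC, and for all large $k$ in Proposition~\ref{prop:four}. Hence Corollary~\ref{cor:four} also holds for this variant. We claim Theorem~\ref{thm:dichotomy} only for \eqref{eq:rk}.

\section{Discussion}

Implicit Euler might suggest that the negative result of \citet{cls} is only a consequence of explicitness. Theorem~\ref{thm:dichotomy} shows that it reaches further. Among admissible irreducible tableaux, exact implicit solves improve the worst-case rate precisely when \eqref{eq:test} holds, and in that case they recover the whole flow rate. In the Gauss, Radau IIA and Lobatto IIIC families, only implicit Euler and two-stage Lobatto IIIC do so.

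The fast methods do not improve oracle complexity, since an implicit stage can be as hard as the original problem. Our hard instances depend on the horizon, and their dimension grows with it. We have not determined the fewest stages needed for orders three and four. Tableaux with some zero weights are covered by the dichotomy, but not by the order-four barrier.

\begin{thebibliography}{99}\small

\bibitem[Bolley and Crouzeix(1978)]{bolley}
C.~Bolley and M.~Crouzeix. Conservation de la positivit\'e lors de la discr\'etisation des probl\`emes d'\'evolution paraboliques. \emph{RAIRO Anal. Num\'er.}, 12, 1978.

\bibitem[Chen et~al.(2021)]{cls}
Z.~Chen, M.~Lee, and Y.~Sun. Continuous time Frank-Wolfe does not zig-zag, but multistep methods do not accelerate. arXiv:2106.05753, 2021.

\bibitem[Chen and Sun(2023)]{chensun}
Z.~Chen and Y.~Sun. Reducing discretization error in the Frank-Wolfe method. In \emph{AISTATS}, 2023. arXiv:2304.01432.

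\bibitem[Doikov and Nesterov(2020)]{doikov}
N.~Doikov and Y.~Nesterov. Affine-invariant contracting-point methods for convex optimization. arXiv:2009.08894, 2020.

\bibitem[Drori and Teboulle(2014)]{drori}
Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145, 2014.

\bibitem[Frank and Wolfe(1956)]{frank1956algorithm}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.

\bibitem[Grimmer and Liu(2026)]{grimmer}
B.~Grimmer and N.~Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

\bibitem[Hairer and Lubich(2014)]{hairerlubich}
E.~Hairer and C.~Lubich. Energy-diminishing integration of gradient systems. \emph{IMA J. Numer. Anal.}, 34, 2014.

\bibitem[Hairer et~al.(1993)]{hnw}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner. \emph{Solving Ordinary Differential Equations I}. Springer, 2nd edition, 1993.

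\bibitem[Hairer and Wanner(1996)]{hw}
E.~Hairer and G.~Wanner. \emph{Solving Ordinary Differential Equations II}. Springer, 2nd edition, 1996.

\bibitem[Halbey et~al.(2026)]{halbey}
J.~Halbey, D.~Deza, M.~Zimmer, C.~Roux, B.~Stellato, and S.~Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.

\bibitem[Ja\'cimovi\'c and Geary(1999)]{jacimovic}
M.~Ja\'cimovi\'c and A.~Geary. A continuous conditional gradient method. \emph{Yugosl. J. Oper. Res.}, 9, 1999.

\bibitem[Jaggi(2013)]{jaggi}
M.~Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem[Kraaijevanger(1991)]{kraaijevanger}
J.~F. B.~M. Kraaijevanger. Contractivity of Runge-Kutta methods. \emph{BIT}, 31, 1991.

\bibitem[Lan(2013)]{lan}
G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

\bibitem[Sanz-Serna and Zygalakis(2019)]{sanzserna}
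J.~M. Sanz-Serna and K.~C. Zygalakis. Contractivity of Runge-Kutta methods for convex gradient systems. arXiv:1909.09971, 2019.

\bibitem[Shu and Osher(1988)]{shuosher}
C.-W. Shu and S.~Osher. Efficient implementation of essentially non-oscillatory shock-capturing schemes. \emph{J. Comput. Phys.}, 77, 1988.

\bibitem[Spijker(1983)]{spijker}
M.~N. Spijker. Contractivity in the numerical solution of initial value problems. \emph{Numer. Math.}, 42, 1983.

\bibitem[Zaitzeff et~al.(2020)]{zaitzeff}
A.~Zaitzeff, S.~Esedo\={g}lu, and K.~Garikipati. Variational extrapolation of implicit schemes for general gradient flows. \emph{SIAM J. Numer. Anal.}, 58, 2020.

\bibitem[Zames and Falb(1968)]{zames}
G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6, 1968.

\end{thebibliography}

\appendix

\section{The classical implicit methods}\label{app:tableaux}

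We use the following facts from \citet[Sections IV.3 and IV.5]{hw}.
\begin{itemize}
\item The Gauss, Radau IIA and Lobatto IIIC methods have positive weights and distinct nodes in $[0,1]$.
\item The Gauss nodes lie in $(0,1)$. Radau IIA has one endpoint node, $\omega_q=1$, with $A_{qq}=\beta_q$. Lobatto IIIC has $\omega_1=0$ and $\omega_q=1$, with $A_{11}=\beta_1$ and $A_{qq}=\beta_q$.
\item Their stability functions are the Pad\'e approximants of $e^z$ with denominator $\det(I-zA)$ of degree $q$, and numerator of degree $m=q$, $q-1$ and $q-2$, respectively.
\end{itemize}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
The formulas for the Pad\'e approximants read
\[
\det(I+\gamma A)=\sum_{i=0}^q\binom qi\frac{(m+q-i)!}{(m+q)!}\gamma^i,\qquad
r(\gamma)\det(I+\gamma A)=\sum_{i=0}^m\binom mi\frac{(m+q-i)!}{(m+q)!}(-\gamma)^i.
\]
Let $0<\gamma\le1$. The first sum is positive. The second is alternating, with terms strictly decreasing in absolute value, so it is positive too. Hence the method is well defined and $r(\gamma_l)\ne0$ for all $l$.

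The linear coefficient of the first sum gives $\operatorname{tr}A=q/(m+q)$. In the listed cases $m\ge1$, so $\operatorname{tr}A<1=\one^T\beta$. Therefore $A_{jj}<\beta_j$ for some $j$. Equality holds at the endpoint nodes, so $\omega_j\in(0,1)$.
\end{proof}

\section{Positive Runge-Kutta results}\label{app:positive}

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
All constants depend only on the tableau and $c$. Write $r_l=r(\gamma_l)$. By \eqref{eq:expand}, there is $k_0\ge1$ such that $0<r_l\le1-\gamma_l/2$ for $l\ge k_0$. Also $\log r_l=-c/l+O(l^{-2})$, so
\begin{equation}
r_lr_{l+1}\cdots r_{k-1}=O\big((l/k)^c\big)\qquad(k_0\le l\le k).
\label{eq:product}
\end{equation}

Suppose there is a certificate. A normalized problem has $h(\bx^{(0)})\le2$, so Proposition~\ref{prop:step} gives $\mE_k\le2\prod_{l<k}r_l=O(k^{-c})$. Equality is attained by $f(x)=x$ on $[0,2]$ with $x^{(0)}=2$.

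Now take any admissible tableau. By \eqref{eq:closed},
\[
\|\bx^{(l+1)}-\bx^{(0)}\|_2\le|r_l|\,\|\bx^{(l)}-\bx^{(0)}\|_2+O(\gamma_l),
\]
so the iterates stay within a bounded distance of $\bx^{(0)}$. In particular, $|h(\bx^{(k_0)})|=O(1)$. It also follows that in step $l$, the stage points and $\bx^+$ lie within $O(\gamma_l)$ of $\bx=\bx^{(l)}$.

Let $\gap(\bx)=\max_{\bs\in\mD}\nabla f(\bx)^T(\bx-\bs)$, which is at least $h(\bx)$ by \eqref{eq:gap}. Since $\bar\bs_i\in\lmo(\bar\bx_i)$ and $\nabla f$ is $1$-Lipschitz,
\[
0\le\nabla f(\bx)^T(\bar\bs_i-\bx)+\gap(\bx)\le2\|\bar\bx_i-\bx\|_2=O(\gamma_l).
\]
We have $\bx^+-\bx=\gamma_l\sum_iw_i(\bar\bs_i-\bx)$ and $\gamma_l\one^Tw=1-r_l$. For $l\ge k_0$, smoothness therefore gives
\[
h(\bx^+)\le h(\bx)-(1-r_l)\gap(\bx)+O(\gamma_l^2)\le r_lh(\bx)+O(l^{-2}).
\]
Unrolling with \eqref{eq:product} yields $h(\bx^{(k)})\le O(k^{-c})\big(1+\sum_{l=1}^kl^{c-2}\big)$. This is $O(1/k)$ because $c>1$.
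\end{proof}

\subsection{A certified method of order four}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Let $\mathcal G$ be the class of admissible tableaux, with any number of stages, that have $\beta>0$ and a certificate with $M\one>0$. For a tableau, put
\[
d=A\omega-\omega^2/2,\qquad D=A^T\beta-\beta\circ(\one-\omega),
\]
and define $E\in\R^7$ by
\begin{gather*}
E_1=\beta^T\omega-\tfrac12,\qquad E_2=\beta^T\omega^2-\tfrac13,\qquad E_3=\beta^T\omega^3-\tfrac14,\\
E_4=\beta^Td,\qquad E_5=\beta^T(\omega\circ d),\qquad E_6=\beta^T(A\omega^2-\omega^3/3),\qquad E_7=D^Td.
\end{gather*}
Note that $E_7=\beta^TAd-E_4+E_5$. If $E=0$, then the four quadrature conditions hold, and so do
\[
\beta^TA\omega=\tfrac16,\qquad \beta^T(\omega\circ A\omega)=\tfrac18,\qquad \beta^TA\omega^2=\tfrac1{12},\qquad \beta^TA^2\omega=\tfrac1{24}.
\]
These are the eight conditions for order four. So we must show that $0\in E(\mathcal G)$.

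\emph{Convexity.} Given two members $(A',\beta')$ and $(A'',\beta'')$ of $\mathcal G$ and $\theta\in(0,1)$, form the tableau with block diagonal matrix $\mathrm{diag}(A',A'')$ and weights $(\theta\beta',(1-\theta)\beta'')$. Combining the certificates in the same way shows that it belongs to $\mathcal G$. Its vector $E$ is $\theta E'+(1-\theta)E''$. Thus $E(\mathcal G)$ is convex. If it does not contain $0$, there is $\eta\ne0$ with
\begin{equation}
\eta^TE\ge0\quad\text{on }\mathcal G.
\label{eq:separate}
\end{equation}
We show that \eqref{eq:separate} forces $\eta=0$.

\emph{Two families of tableaux.} Fix $0<t<s<1$ and a small $\varepsilon>0$. Choose a partition $0=\omega_0<\omega_1<\dots<\omega_q=1$, with cell lengths $m_i=\omega_i-\omega_{i-1}$, such that
\[
\omega_{i_t}=t,\qquad\omega_{i_s}=s,\qquad m_{i_t}=m_{i_s}=2\varepsilon,\qquad m_i\le\varepsilon^2\ \text{ for all other }i.
\]
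Then $\sum_im_i^2\le9\varepsilon^2$. Let $v$ be one of the two vectors
\[
v'=\be_{i_t}-\be_{i_s},\qquad v''=\sum_{i_t<j\le i_s}m_j(\be_j-\be_{i_t}).
\]
Perturb the composition of implicit Euler steps on this partition by setting
\[
a_i=\sum_{j\le i}m_j\be_j+\varepsilon\chi_i\,v,\qquad\beta=a_q=m+\varepsilon v,
\]
where $\chi_i=1$ for $i\ge i_t$ and $\chi_i=0$ otherwise. Since $\one^Tv=0$, the nodes are the $\omega_i$ and $\one^T\beta=1$. The only negative entry of $v$ is at least $-1$ and belongs to a cell of length $2\varepsilon$, so $\beta>0$.

For the certificate, take $\lambda=\be_q$ and write $a_0=0$. For $i\ne i_t$ we have $a_i=a_{i-1}+m_i\be_i$. For $i=i_t$,
\begin{align*}
a_i&=a_{i-1}+3\varepsilon\be_i-\varepsilon\be_{i_s}&&\text{if }v=v',\\
(1+\varepsilon)a_i&=a_{i-1}+\varepsilon a_{i_s}+\varepsilon(2-s+t)\be_i&&\text{if }v=v''.
\end{align*}
The second identity uses $a_{i_s}-a_{i_t}=v''+(s-t)\be_{i_t}$. These relations define $P$ and $M$, with $M_i\in C_i$ and $M\one>0$. The first row of $P$ is zero and $P_{i,i-1}>0$ for $i\ge2$. So $P$ has no stochastic principal submatrix, and its spectral radius is less than $1$. Both tableaux belong to $\mathcal G$.

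\emph{Expansion in $\varepsilon$.} Put $\nu_p=v^T\omega^p$ for $p=1,2,3$, and note that $\|v\|_1\le2$. Riemann sums of a fixed polynomial over the partition have error $O(\sum_im_i^2)=O(\varepsilon^2)$. Hence, uniformly in the entries,
\[
d=\varepsilon\nu_1\chi+O(\varepsilon^2),\qquad A\omega^2-\omega^3/3=\varepsilon\nu_2\chi+O(\varepsilon^2).
\]
It follows that
\[
(E_1,\dots,E_6)=\varepsilon\Big(\nu_1,\ \nu_2,\ \nu_3,\ (1-t)\nu_1,\ \tfrac{1-t^2}{2}\nu_1,\ (1-t)\nu_2\Big)+O(\varepsilon^2).
\]
Without the perturbation we have $D_j=m_j^2$, and the perturbation changes $D$ by $O(\varepsilon)$ in the $1$-norm. So $|E_7|\le\|D\|_1\|d\|_\infty=O(\varepsilon^2)$. Altogether,
\[
\eta^TE=\varepsilon\sum_jv_jK_t(\omega_j)+O(\varepsilon^2),
\]
where
\[
K_t(x)=\Big(\eta_1+\eta_4(1-t)+\eta_5\tfrac{1-t^2}2\Big)x+\big(\eta_2+\eta_6(1-t)\big)x^2+\eta_3x^3.
\]
Divide \eqref{eq:separate} by $\varepsilon$ and let $\varepsilon\to0$. The choices $v'$ and $v''$ give
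\[
K_t(s)\le K_t(t),\qquad\int_t^s\big(K_t(x)-K_t(t)\big)\,dx\ge0\qquad(0<t<s<1).
\]
Together these force $K_t$ to be constant on $(t,1)$. Its three coefficients therefore vanish for every $t\in(0,1)$, which gives $\eta_1=\dots=\eta_6=0$.

\emph{The last coordinate.} It remains to show that $E_7$ takes both signs on $\mathcal G$. Implicit Euler has $d=1/2$ and $D=1$, so $E_7=1/2$. The tableau
\[
A=\begin{bmatrix}3/2&-1\\1/2&1/2\end{bmatrix},\quad\beta=\begin{bmatrix}1/2\\1/2\end{bmatrix}
\qquad\text{has}\qquad
P=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad M=\begin{bmatrix}3/2&-1\\-1&3/2\end{bmatrix},\quad\lambda=\be_2,
\]
and nodes $(1/2,1)$, so it belongs to $\mathcal G$. It has $d=(-3/8,1/4)$ and $D=(3/4,-1/4)$, so $E_7=-11/32$. Hence $\eta_7=0$, contradicting $\eta\ne0$.
\end{proof}

\section{Negative Runge-Kutta results}\label{app:negative}

\subsection{A trap gives a slow run}

As in the bounds of \citet{jaggi} and \citet{lan}, each oracle answer will be a new vertex of a simplex. The trap makes these answers consistent with the implicit stage equations.

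\begin{lemma}\label{lem:accumulate}
For an admissible tableau with a trap, there are $\delta,\kappa>0$ with the following property. Let $\gamma_0,\dots,\gamma_{k-1}>0$ be any steps for which the method is well defined, and let $l_0<k$ satisfy $\sum_{l=l_0}^{k-1}\gamma_l\le\delta$. Then some normalized problem on the unit simplex of $\R^{qk+2}$ has a run with
\[
h(\bx^{(k)})\ge\kappa\sum_{l=l_0}^{k-1}\gamma_l^2.
\]
\end{lemma}

\begin{proof}
Scale the trap $W$ so that $\nabla W$ is $\frac12$-Lipschitz, and put $\kappa=W(\beta)/4$. Choose $\rho>0$ so that (T1) holds within distance $\rho$ of each $a_i$, and so that $\nabla W\ge0$ and $W\ge2\kappa$ within distance $\rho$ of $\beta$.

\emph{The trajectory.} Write points as $\bx=(u,v,z_0,\dots,z_{k-1})$, with $u,v\in\R$ and $z_l\in\R^q$. The vertices of the simplex $\mD$ are $\be_u$, $\be_v$ and the $\be_{l,i}$. Start at $\bx^{(0)}=\be_u$, and assign the answer $\be_{l,i}$ to stage $i$ of step $l$, which we call stage $(l,i)$. Formula \eqref{eq:closed} then determines all stage points and iterates, without reference to $f$.

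Fix $l\ge l_0$. The vector $z_l/\gamma_l$ takes the following values.
\begin{itemize}
\item At the stages of steps before $l$, it is $0$.
\item At stage $(l,i)$, it is the $i$th row of $B(\gamma_l)$, which is $a_i+O(\delta)$.
\item At $\bx^{(l')}$ with $l'>l$, it is $w(\gamma_l)\prod_{l<m<l'}r(\gamma_m)$. At stage $(l',i)$, it is this vector times $y_i(\gamma_{l'})$. Both are $\beta+O(\delta)$.
\end{itemize}
The constants come from \eqref{eq:expand} and depend only on the tableau. Fix $\delta$ so that these errors are less than $\rho$.

\emph{Breaking ties.} We use the coordinate $u$ as a clock. Let $u_{l,i}$ be its value at stage $(l,i)$, and let $U$ be the finite set of these values. For $t\in U$, let $Z_t(\bx)$ be the sum of the coordinates $(l,i)$ of $\bx$ with $u_{l,i}=t$. Let $\mB$ be a closed ball containing $\mD$ and every point that \eqref{eq:closed} can produce in $k$ steps from answers in $\mD$. Set
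\[
\psi_0(\bx)=K'u+\max_{t\in U}\big\{K(tu-t^2/2)-Z_t(\bx)\big\}.
\]
Note that $tu-t^2/2=u^2/2-(t-u)^2/2$. For $K$ large, the term $t$ is therefore the unique maximizer on a neighborhood of $\{\bx\in\mB:u=t\}$, for each $t\in U$. Then choose $K'$ with $K'+Kt>0$ for all $t\in U$.

Let $\psi$ be the convolution of $\psi_0$ with a smooth probability density of sufficiently small support. It is convex, with bounded and Lipschitz gradient. Everywhere, $\partial_u\psi>0$ and $\partial_v\psi=0$. Moreover, for $t\in U$,
\begin{equation}
\partial_{l,i}\psi(\bx)=\begin{cases}-1,&u_{l,i}=t,\\0,&u_{l,i}\ne t,\end{cases}
\qquad\text{for all }\bx\in\mB\text{ with }u=t.
\label{eq:clock}
\end{equation}

\emph{The objective.} Define
\[
f=f_0+\varepsilon\psi,\qquad f_0(\bx)=\tfrac14(u)_+^2+\sum_{l=l_0}^{k-1}\gamma_l^2\,W(z_l/\gamma_l).
\]
The terms of $f_0$ act on disjoint coordinates, so $\nabla f_0$ is $\frac12$-Lipschitz. Since $W$ is minimized at $0$, we have $\nabla W(0)=0$ and $\|\nabla f_0(\be_u)\|_2=\frac12$. Take $\varepsilon>0$ so small that the problem is normalized and $\varepsilon\psi$ varies by at most $\kappa\sum_{l=l_0}^{k-1}\gamma_l^2$ on $\mB$.

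\emph{The trajectory is a run.} Consider $\nabla f_0$ at stage $(l,i)$. Its $u$ and $v$ components are nonnegative. Its components in later blocks vanish, and those in earlier blocks are nonnegative by (T2). The component $(l,i)$ is nonpositive and is the smallest in its block. This follows from (T1) if $l\ge l_0$, and the whole block vanishes if $l<l_0$.

So $(l,i)$ is a smallest component of $\nabla f_0$. By \eqref{eq:clock}, it is also a smallest component of $\nabla\psi$. Hence $\be_{l,i}$ is a valid oracle answer at this stage point. It is the only one unless another stage has the same clock value.

\emph{The error.} Since $f_0(\be_v)=0$,
\[
h(\bx^{(k)})\ge f(\bx^{(k)})-f(\be_v)\ge2\kappa\sum_{l=l_0}^{k-1}\gamma_l^2-\kappa\sum_{l=l_0}^{k-1}\gamma_l^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $\gamma_l=c/(c+l)$, put $\delta'=\min\{1/2,\delta/(2c)\}$ and $l_0=k-\lfloor\delta'k\rfloor$. For $l\ge l_0$ we have $\gamma_l\le2c/k$, so these steps sum to at most $\delta$. For large $k$, Lemma~\ref{lem:accumulate} gives
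\[
\mE_k\ge\kappa\lfloor\delta'k\rfloor\gamma_k^2=\Omega(1/k).
\]

For general steps, decrease $\delta$ so that $\delta\le1/2$, and so that $I+\gamma A$ is invertible and $r(\gamma)\ge1-2\gamma$ for $\gamma\le\delta$. Let all steps lie in $(0,\delta/2]$. If $\sum_{l<k}\gamma_l\ge\delta/2$, then some final block of steps has sum in $[\delta/2,\delta]$. The lemma and the Cauchy-Schwarz inequality give $\mE_k\ge\kappa\delta^2/(4k)$. Otherwise, $f(x)=x$ on $[0,2]$ with $x^{(0)}=2$ gives $\mE_k\ge2\prod_{l<k}r(\gamma_l)\ge2(1-\delta)\ge1$.
\end{proof}

\subsection{A tableau has a certificate or a trap}

Call a set $S\subseteq[q]$ \emph{self-supporting} if
\[
\beta\in H(S)\qquad\text{and}\qquad a_i\in H(S\setminus\{i\})+C_i\quad\text{for all }i\in S.
\]
Condition \eqref{eq:test} says that $[q]$ is self-supporting.

\begin{lemma}\label{lem:support}
If an admissible irreducible tableau has a self-supporting set $S$, then $S=[q]$ and the tableau has a certificate.
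\end{lemma}

\begin{proof}
By definition, we can write
\[
a_i=\sum_{j\in S}P_{ij}a_j+M_i\quad(i\in S),\qquad\beta=\sum_{i\in S}\lambda_ia_i.
\]
Here $P\ge0$ is indexed by $S$, has zero diagonal and has row sums at most $1$. Also $M_i\in C_i$, $\lambda\ge0$ and $\one^T\lambda\le1$.

Suppose $P$ has spectral radius $1$. By the Perron-Frobenius theorem, it has an irreducible stochastic principal submatrix $P_{JJ}$. The zero diagonal implies $|J|\ge2$. Let $\pi>0$ be the stationary distribution of $P_{JJ}$. Then $\sum_{i\in J}\pi_iM_i=0$. The sign conditions defining $C_i$ now force $\one^TM_i=0$ and $M_{ij}=0$ for all $i\in J$ and $j\notin J$. So the vector $(\omega_i)_{i\in J}$ and the vectors $(A_{ij})_{i\in J}$, $j\notin J$, are fixed by $P_{JJ}$, and hence are constant. This is (R2), which is excluded. Thus the spectral radius is less than $1$.

Put $\theta^T=\lambda^T(I-P)^{-1}\ge0$, and let $S'\subseteq S$ be the support of $\theta$. Then $\beta=\sum_{i\in S'}\theta_iM_i$. For $j\in[q]\setminus S'$,
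\[
0\le\beta_j=\sum_{i\in S'}\theta_iM_{ij}\le0,
\]
so $\beta_j=0$ and $M_{ij}=0$ for all $i\in S'$. From $\theta^T=\lambda^T+\theta^TP$, the rows of $P$ indexed by $S'$ are supported in $S'$. For each $j\notin S'$, the vector $(A_{ij})_{i\in S'}$ is therefore fixed by $P_{S'S'}$, and hence is zero. If $[q]\setminus S'$ were nonempty, it would satisfy (R1). So $S'=S=[q]$, and $(P,M,\lambda)$ is a certificate.
\end{proof}

\begin{lemma}\label{lem:peel}
An admissible tableau with no self-supporting set has a trap.
\end{lemma}

\begin{proof}
Call $W$ an \emph{$S$-trap} if it satisfies the definition of a trap with (T1) required only for $i\in S$. We show by induction on $|S|$ that every $S\subseteq[q]$ has an $S$-trap. Admissibility enters through the inequality
\begin{equation}
\one^Tz\le1=\one^T\beta\qquad\text{for all }z\in H([q]).
\label{eq:mass}
\end{equation}

\emph{Case 1: $\beta\notin H(S)$.} This includes $S=\emptyset$. Choose $g$ with $g^T\beta>\max_{z\in H(S)}g^Tz$. By \eqref{eq:mass}, adding a positive multiple of $\one$ to $g$ preserves this inequality, so we may assume $g\ge0$. Let $\tau$ lie strictly between the two sides. Then $W(z)=(g^Tz-\tau)_+^2$ vanishes near $H(S)$ and satisfies (T2). It is an $S$-trap.

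In the remaining cases $\beta\in H(S)$. Since $S$ is not self-supporting, there is $i\in S$ such that $a_i$ lies outside the polyhedron $H(S')+C_i$, where $S'=S\setminus\{i\}$. Separate the two strictly by a linear functional $g$. It is bounded above on the cone $C_i$, so it is nonpositive on the generators $\be_i$ and $\be_i-\be_j$. After decreasing $g_i$ slightly, we have
\begin{equation}
g^Ta_i>\max_{z\in H(S')}g^Tz,\qquad g_i<0,\qquad g_i<g_j\quad(j\ne i).
\label{eq:wall}
\end{equation}

\emph{Case 2: $\beta=a_i$.} Replace $g$ by $g-g_i\one$. By \eqref{eq:mass}, the first inequality in \eqref{eq:wall} persists, and now $g\ge0$ and $g_i=0$. Let $\tau$ lie strictly between its two sides, and let $W(z)=(g^Tz-\tau)_+^2$. This function vanishes near $H(S')$, satisfies (T2), and has $\partial_iW=0\le\partial_jW$ everywhere. It is an $S$-trap.

\emph{Case 3: $\beta\ne a_i$.} Then $\beta=\alpha a_i+(1-\alpha)z'$ with $0\le\alpha<1$ and $z'\in H(S')$. Hence $g^T\beta<g^Ta_i$, and we can choose $\tau$ with
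\[
\max\Big\{g^T\beta,\ \max_{z\in H(S')}g^Tz\Big\}<\tau<g^Ta_i.
\]
Let $W'$ be an $S'$-trap, which exists by induction, and set
\[
W(z)=W'(z)+K(g^Tz-\tau)_+^2.
\]
The new term vanishes near $\beta$ and near $H(S')$, so $W$ is still an $S'$-trap. On a small ball around $a_i$, the gradient of $W'$ is bounded, and $g^Tz-\tau$ is bounded below by a positive constant. By the last two inequalities in \eqref{eq:wall}, condition (T1) holds on that ball once $K$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alternative}]
If \eqref{eq:test} holds, Lemma~\ref{lem:support} gives a certificate. If it fails, the same lemma shows that no set is self-supporting, and Lemma~\ref{lem:peel} gives a trap.
\end{proof}

\subsection{All runs are slow}

\begin{proof}[Proof of Proposition~\ref{prop:every}]
Fix $\tau$ with $\max\{A_{jj},0\}<\tau<\beta_j$. By Lemma~\ref{lem:wall} with $g=\be_j$, whose proof applies to any such $\tau$, the function $W(z)=\frac14(\be_j^Tz-\tau)_+^2$ is a trap. We use the instance of Lemma~\ref{lem:accumulate} with this trap and with $l_0\ge k/2$ as in the proof of Proposition~\ref{prop:lower}. Call the stages and coordinates $(l,j)$ with $l\ge l_0$ \emph{marked}.

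\emph{For large $k$, a marked stage shares its clock value with no other stage.} Let $u^{(l)}=\prod_{m<l}r(\gamma_m)$, which is nonzero by hypothesis. Then $u_{l,i}=y_i(\gamma_l)u^{(l)}$. By \eqref{eq:expand}, the bounds $0\le\omega_i\le1$, and $\gamma_{l+1}/\gamma_l\to1$, there is a fixed $l_1$ such that for $l,l'\ge l_1$,
\[
\frac{u_{l',i}}{u^{(l)}}\ \begin{cases}
\ \ge1-O(\gamma_l^2),&l'<l,\\
\ =1-\omega_i\gamma_l+O(\gamma_l^2),&l'=l,\\
\ \le1-\gamma_l+O(\gamma_l^2),&l'>l.
\end{cases}
\]
The node $\omega_j$ lies in $(0,1)$ and differs from the other nodes. So for large $l$, the value $u_{l,j}$ differs from every other $u_{l',i}$ with $l'\ge l_1$. It is also nonzero and tends to $0$, so it eventually differs from the finitely many values with $l'<l_1$.

\emph{Every run has the same clock values.} We have $\partial_uf>0=\partial_vf$ everywhere, so no oracle answer puts mass on $\be_u$. By \eqref{eq:closed}, the coordinate $u$ at stage $(l,i)$ equals $u_{l,i}$ in every run. All stage points lie in $\mB$, so \eqref{eq:clock} applies at each of them.

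\emph{Every run has the same marked coordinates.} At an unmarked stage, the partial derivative of $f$ in the stage's own coordinate is $-\varepsilon$, while the marked partial derivatives are nonnegative. So its answer puts no mass on any marked coordinate.

We show by induction on $l\ge l_0$ that stage $(l,j)$ answers exactly $\be_{l,j}$. By the previous paragraph and the induction hypothesis, no other stage of steps $0,\dots,l$ puts mass on coordinate $(l,j)$. At stage $(l,j)$, this coordinate therefore equals $\gamma_lB_{jj}(\gamma_l)\phi$, where $\phi\in[0,1]$ is the mass put there by the stage's own answer. For large $k$, this is less than $\gamma_l\tau$. Hence $\partial_{l,j}f=-\varepsilon$ at this stage point, and all other partial derivatives are nonnegative. The answer is $\be_{l,j}$, which completes the induction.

The marked coordinates of $\bx^{(k)}$ thus agree with those of the run in Lemma~\ref{lem:accumulate}. The final estimate in that lemma uses only these coordinates and the fact that $\bx^{(k)}\in\mB$. So every run satisfies $h(\bx^{(k)})\ge\kappa\sum_{l=l_0}^{k-1}\gamma_l^2=\Omega(1/k)$.
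\end{proof}

\end{document}
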